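# The Cost of Periodic Operation in Regular Optimal Control Problems: A Sharp Exponent for C² Data and a Nearly Sharp One for Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second order tests in periodic optimal control compare a cycle with nearby cycles. They do not say how far the best cycle falls short of the best long-run operation. Let $\bar e(T)$ be the least loss per cycle among periods between $1$ and $T$. For dissipative $C^2$ problems in dimension $n\ge2$ that have a bounded optimal regime with uniformly controllable linearization, a recurrence argument gives $\bar e(T)=O(T^{-2/(n-1)})$. We prove that this exponent cannot be increased for any $n\ge3$, even for fully actuated systems with quadratic control cost. The main result is that, in high dimensions, smoothness hardly helps. For $n\ge12$ and $\gamma>2/(n-11)$ there is a polynomial vector field $X$ on $\mathbb R^n$, with a bounded trajectory, such that every solution of $\dot x=X(x)+u$ with period $T\ge1$ satisfies $\int_0^T|u|^2dt\ge cT^{-\gamma}$. For the same $n$ and $\gamma$, a variant gives a polynomial problem whose optimal regimes form a set of Hausdorff dimension at least $1/\gamma$ in the metric of switching costs. It also gives a $C^\infty$ Tonelli Lagrangian on the $n$-torus whose Mather quotient has at least this dimension.

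**Keywords:** Optimal Control, Periodic Processes, Long-Run Average Cost, Non-Unique Minimizers, Mather Quotient.

## 1 Introduction

A periodic optimal control problem is usually posed in order to operate a system indefinitely at low average cost. One chooses a period, computes an extremal, and tests it. Tests of local optimality are given by Speyer and Evans [18], by Fenucci [10] and by Gavriel and Vinter [13], whose conditions allow for a continuous family of minimizers, such as the time translates of a cycle. No such test tells us what has been lost by insisting on periodicity. *This paper asks how fast that loss can be made to decrease by allowing longer periods.*

Write $e(T)$ for the loss over one cycle of the best process with period $T$, so that the loss in average cost is $e(T)/T$. The approximation of long-run optima by periodic processes is a classical subject [7]. If the state can be returned to its starting point in bounded time and at bounded cost, then $e(T)=O(1)$. For Tonelli Lagrangians on compact manifolds, Fathi's convergence theorem [8] gives $e(T)\to0$, without a rate.

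In the familiar regular examples the loss is much smaller. In the plane, periodic operation is optimal under mild hypotheses [1]. If the optimal regime of a fully actuated system is a cycle or a linear flow on a torus, the closing correction can be spread over the whole period, and $e(T)=O(1/T)$. For Lipschitz costs on a shift space, the model of hyperbolic dynamics, Bressaud and Quas [5] show that suitable cycles approach the optimum faster than any power of the period.

These examples suggest that a smooth regular problem should always have arbitrarily long cycles with loss $O(1/T)$. We show that this is false, even for polynomial data. The pigeonhole principle provides cycles with loss $O(T^{-2/(n-1)})$ (Thm. 3.1). This exponent is optimal for $C^2$ data when $n\ge3$ (Thm. 4.1). For polynomial data and $n\ge12$, no exponent larger than $2/(n-11)$ is valid (Thm. 4.2). In particular, the classical bound $O(1/T)$ on the loss in average cost cannot be improved by any power of $T$ independent of the dimension.

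The construction also bears on non-uniqueness. In the problems we construct, one can drift along a smooth family of optimal cycles at arbitrarily small total cost. Identifying regimes connected in this way leads to the Mather quotient. Mather [16] gave examples in which this quotient is an interval, with a degree of smoothness limited by the dimension. Fathi, Figalli and Rifford [9] proved that, for sufficiently smooth data, it has zero one-dimensional Hausdorff measure in dimensions up to three, and in all dimensions if the Aubry set consists of equilibria and cycles. Thm. 7.1 shows that in general its dimension can be $n/2-O(1)$, even for $C^\infty$ data.

The proofs draw on several earlier ideas. The quadratic closing estimate behind Thm. 3.1 is familiar from Aubry–Mather theory [15], [11], and we claim no novelty for that argument. The $C^2$ example uses nested solid tori in the manner of [3]. Coding stacks by affine maps goes back to Moore [17], and clocked simulation by differential equations to Branicky [4]. Polynomial simulations appear in [14], [6], machines without periodic configurations in [2], and self-simulation as a protection against errors in [12].

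Two further ingredients are needed here. One is a self-simulating counter, modelled on the Tower of Hanoi, which inspects its digits too often for a weak control to alter them. The other is a realization of stack operations as holonomies of a linear equation in the complex plane. This keeps the operations exact when the rest of the vector field is approximated by polynomials.

**Notation.** The Euclidean norm is written $|\cdot|$. The closed $\rho$-neighborhood of a set $\mathcal N$ is $\mathcal N_\rho$. The letters $c,C$ denote positive constants, which may change from line to line and never depend on the period or the process.

## 2 Problem Formulation and Preliminary Concepts

Consider the periodic problem of [13, Section 7]:

$$
(P_T)\quad\begin{cases}\text{Minimize }\int_0^T L(x(t),u(t))\,dt\\ \text{subject to }\dot x(t)=f(x(t),u(t))\ \text{ a.e.},\qquad x(0)=x(T)\in\mathbb R^n.\end{cases}
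$$

A *process* on an interval is a locally bounded measurable control together with a corresponding locally absolutely continuous state trajectory. Admissible processes for $(P_T)$ are extended periodically to $\mathbb R$. The infimum cost is denoted $V(T)$.

We use the following hypotheses.

**(H1)** $f$ and $L$ are of class $C^2$.

**(H2)** There are a number $\ell$ and a locally bounded function $S$ such that every process has nonnegative *defect*
$$\int_a^b(L(x,u)-\ell)\,dt-S(x(b))+S(x(a))$$
on every interval $[a,b]$. There is a bounded process $(\bar x,\bar u)$ on $[0,\infty)$ with zero defect on every interval.

**(H3)** The controllability Gramians on $[t,t+1]$ of the linearization along $(\bar x,\bar u)$ are positive definite, uniformly in $t\ge0$.

Hypothesis (H2) is the usual dissipativity condition, together with existence of an optimal regime. It makes $\ell$ the least long-run average cost of bounded processes. Define
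$$e(T):=V(T)-\ell T\ge0,\qquad \bar e(T):=\inf_{1\le T'\le T}e(T').$$
Repeating a cycle shows that $e(jT)\le j\,e(T)$ for positive integers $j$.

## 3 An Upper Bound

**Theorem 3.1.** *Assume (H1)–(H3) and $n\ge2$. Then, for all sufficiently large $T$,*
$$\bar e(T)\le CT^{-2/(n-1)}.$$
*Moreover, $e(T_j)\le CT_j^{-2/(n-1)}$ along some sequence $T_j\to\infty$.*

*Proof.* Take $t\ge1$ and $y$ near $\bar x(t)$. By (H3) and the implicit function theorem, there is a process on $[t-1,t+1]$ that starts at $\bar x(t-1)$, passes through $y$ at time $t$, and ends at $\bar x(t+1)$. It can be chosen to equal $(\bar x,\bar u)$ when $y=\bar x(t)$ and to depend on $y$ in a $C^2$ manner. The neighborhood and the derivative bounds are uniform in $t$.

The defect of this process is a nonnegative $C^2$ function of $y$ vanishing at $\bar x(t)$. It is therefore at most $C|y-\bar x(t)|^2$. Defects are additive and nonnegative, so the same bound holds for the part on $[t-1,t]$.

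If $s\le t-1$ and $\bar x(s)$ is near $\bar x(t)$, follow $\bar x$ on $[s,t-1]$ and then use this part with $y=\bar x(s)$. We obtain
$$e(t-s)\le C|\bar x(t)-\bar x(s)|^2.\tag{1}$$

Put $a=\inf_t|\bar x(t+1)-\bar x(t)|$. If $a=0$, then $e(1)=0$ and both assertions follow.

If $a>0$, slicing perpendicular to the chord shows that the $\delta$-neighborhood of each arc $\bar x([2j,2j+1])$ has volume at least $ca\delta^{n-1}$. The arcs lie in a bounded set. For $\delta=CT^{-1/(n-1)}$, two of the first $\lfloor T/2\rfloor$ neighborhoods must therefore meet. By (1), there is $T'\in[1,T]$ with $e(T')\le CT^{-2/(n-1)}$.

This proves the first assertion, and also the second if the periods $T'$ are unbounded as $T\to\infty$. If they are bounded, use the periods $jT'$, with $j\to\infty$ sufficiently slowly. $\square$

## 4 Lower Bounds for Regular Problems

The lower bounds concern problems of the form
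$$f(x,u)=X(x)+u,\qquad L(x,u)=|u|^2+W(x),\qquad W\ge0.\tag{2}$$
The strengthened Legendre condition and the controllability hypothesis of [13] hold along every process. If $X$ and $W$ are of class $C^2$, and $X$ has a bounded forward trajectory in $\{W=0\}$, then (H1)–(H3) hold with $\ell=0$ and $S=0$. In that case $e(T)=V(T)$.

**Theorem 4.1.** *Let $n\ge3$ and $\gamma>2/(n-1)$. There is a problem (2), with $X$ and $W$ of class $C^2$ and with a bounded trajectory of $X$ in $\{W=0\}$, such that*
$$e(T)\ge cT^{-\gamma}\quad\text{for all }T\ge1.$$

**Theorem 4.2.** *Let $k\ge1$ be an integer, $n\ge2k+10$ and $\gamma>1/k$. There is a polynomial vector field $X$ on $\mathbb R^n$, with a bounded trajectory, such that every process of $\dot x=X(x)+u$ with period $T\ge1$ satisfies*
$$\int_0^T|u(t)|^2dt\ge cT^{-\gamma}.$$
*In particular, this holds for every $n\ge12$ and $\gamma>2/(n-11)$.*

**Comments.**

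(i) Both theorems give $\bar e(T)\ge cT^{-\gamma}$. A cycle whose average cost is within a small $\epsilon$ of the optimum must have period at least $c\,\epsilon^{-1/(1+\gamma)}$.

(ii) The degree of $X$ depends on $k$ and $\gamma$. We do not determine the exact exponent for polynomial data in a given dimension. Nor do we claim a matching upper bound for every individually prescribed period.

(iii) The effect is not caused by growth of $X$ at infinity. Choose $R$ so that the bounded trajectory lies in $\{|x|\le R\}$. Cut $X$ off outside $\{|x|\le R+2\}$, and take a smooth $W\ge0$ that vanishes for $|x|\le R$ and equals $1$ for $|x|\ge R+1$. A process with small control energy that visits $\{|x|\ge R+2\}$ spends a fixed time in $\{W=1\}$. Cycles of small cost therefore see only the original field. Placing these data in a large torus gives a $C^\infty$ Tonelli Lagrangian $|\dot x-X|^2+W$ on $\mathbb T^n$ with the same lower bound.

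Thm. 4.2 is proved in Section 6, after a discrete version has been established. Thm. 4.1 is proved in Section 8.

## 5 An Abstract Framework

We construct a counter whose digits are stored in stacks. If a digit is left unread for a long time, a very weak control can gradually change it. Our machine will count to $B^{km}$ using digits that stay within about $m$ places of the tops of the stacks and are read every $M^m$ steps. The essential point is that $M$ does not depend on $B$.

### 5.1 The machine

Fix $k\ge1$, put $M=k+5$, and take an integer $B\ge M$. There are $k+2$ infinite stacks, numbered from $1$.

A *placement* is an injective map $\pi:\{1,\dots,k\}\to\{1,\dots,k+2\}$. An *instruction* is one of
$$\mathrm{skip},\qquad\mathrm{move}(a,b),\qquad\mathrm{add}(a,b),\qquad\mathrm{call}(a,b).$$
Here $a,b$ are stack numbers, required to be distinct for move and call. We call them the *stacks of the instruction*; skip has none.

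A *symbol* $A$ has six fields:

- a phase $\phi_A\in\{0,\dots,M-1\}$;
- a digit $d_A\in\{0,\dots,B-1\}$;
- an inbox $p_A$ and a carry $q_A$, both in $\{0,\dots,M\}$;
- a placement $\pi_A$ and an instruction $I_A$.

The number of symbols is $C_kB$, where $C_k$ depends only on $k$. A *configuration* consists of a placement $\pi$ and the contents of the stacks. Its *head* is the top symbol of stack $\pi(1)$.

**Prompting.** To prompt a symbol $A$ with a placement $\pi$ and a bit $\beta$ is to produce an instruction and to update $A$ and $\pi$. The instruction is given by the following table.

| Phase $\phi_A$ | Instruction produced |
|---|---|
| $0,\dots,k-1$ | $\mathrm{add}(\pi(1),\pi(\phi_A+1))$ |
| $k$ | clear $\{\pi_A(1)\}$ |
| $k+1$ | $\mathrm{call}(\pi(1),\pi_A(1))$, or skip if these stacks coincide |
| $k+2,\ k+3$ | clear the set of stacks of $I_A$ |
| $k+4$ | $I_A$ if its stacks are outside $\operatorname{ran}\pi$, and skip otherwise |

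For a set $\mathcal S$ of at most two stacks, "clear $\mathcal S$" means skip if $\mathcal S\cap\operatorname{ran}\pi$ is empty. Otherwise it means $\mathrm{move}(a,b)$, where $a$ is the least element of $\mathcal S\cap\operatorname{ran}\pi$ and $b$ is the least stack outside $\mathcal S\cup\operatorname{ran}\pi$. Such a stack exists, since this union has at most $k+1$ elements. In this case the value $a$ of $\pi$ is replaced by $b$. In all other cases $\pi$ is unchanged.

The symbol is updated as follows. If $\phi_A=0$, first set $q_A:=p_A$ and $p_A:=0$. Then, in every phase, set $p_A:=\min(p_A+\beta,M)$ and advance the phase by one modulo $M$.

**Execution.** Let $A,A'$ be the top symbols of stacks $a,b$.

- $\mathrm{move}(a,b)$ transfers $A$ to the top of stack $b$.
- $\mathrm{add}(a,b)$ divides $d_{A'}+q_A$ by $B$. It stores the remainder in $d_{A'}$ and the quotient, which is $0$ or $1$, in $q_A$.
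- $\mathrm{call}(a,b)$ prompts $A'$ with the placement $\pi_A$ and the bit $\min(q_A,1)$. It stores the updated placement in $\pi_A$ and the instruction produced in $I_A$. That instruction is not yet executed.
- skip does nothing.

A *step with input* $\beta$ prompts the head with the configuration's placement and $\beta$, and then executes the instruction produced. A *run* is a sequence of steps.

By the table, the head remains the head after each step, and its phase advances by one. Call $M$ consecutive steps starting at phase $0$ a *round*.

At the start of a round, call the top symbols of stacks $\pi(1),\dots,\pi(k)$ the *upper symbols*. If their digits are $d_1,\dots,d_k$, the *value* of the round is $v=\sum_i d_iB^{i-1}$. The *reduced configuration* is obtained by deleting the upper symbols and using the placement $\pi_A$ stored in the head $A$.

**Lemma 5.1.** *A round performs exactly one step on the reduced configuration, with some input $\beta'\in\{0,1\}$. If $p$ is the initial inbox of the head, then the value and inbox at the start of the next round are*
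$$v^+=v+p-B^k\beta',\qquad p^+=\text{the sum of the inputs of the round}.\tag{3}$$

*Proof.* The first $k$ steps add $p$ to $v$ and leave the overflow $\beta'$ in $q_A$. The step of phase $k$ removes the upper symbol, if any, from stack $\pi_A(1)$. This exposes the head of the reduced configuration. The next step prompts that head with $\pi_A$ and $\beta'$, updates $\pi_A$, and stores the resulting instruction in $I_A$.

The following two steps move the upper symbols off the stacks of $I_A$. The last step therefore executes $I_A$ on the reduced stacks. Throughout, the upper symbols occupy the tops of the stacks in $\operatorname{ran}\pi$. The formula for $p^+$ follows from the rule for the inbox. $\square$

### 5.2 Sequences that are locally runs

The *transition* of a step records the input, the placement, and the top symbols of stack $\pi(1)$ and of the stacks of the instruction produced, all taken before the step. There are finitely many transitions. A step pops the recorded symbols and pushes onto each of those stacks a word of length at most two. These words and the new placement are determined by the transition.

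For any sequence of transitions $(\tau_t)_{t\in\mathbb Z}$, summing pushes and pops defines the height $h_i(t)$ of stack $i$ before step $t$, up to an additive constant. It changes by at most one per step.

**Definition 5.2.** A sequence of transitions is *$w$-admissible* if every $w$ consecutive terms are the transitions of some run.

The transitions of a round determine $v$, $p$ and the transition of the reduced step. Indeed, the reduced head is recorded at phase $k+1$, and any other symbols used by the reduced step are recorded at phase $k+4$.

Suppose that $(\tau_t)$ is $2M^m$-admissible, with $m\ge1$. It splits into rounds, whose reduced transitions form the *derived sequence*. Lemma 5.1 has three consequences:

1. The derived sequence is $2M^{m-1}$-admissible.
2. Relations (3) hold between consecutive rounds.
3. For $t$ in round number $r$, and suitable additive constants,
$$h_i(t)=h_i'(r)+\mathbf 1[i\in\operatorname{ran}\pi_t],$$
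where $h_i'$ is the height for the derived sequence.

We can therefore derive the sequence $m$ times. The rounds of the $(j-1)$st derived sequence are said to have *order* $j$. Each corresponds to $M^j$ original steps.

By the third consequence, $h_i$ is a sum of $m$ indicator functions and a function that changes by at most one every $M^m$ steps. Hence
$$\max h_i-\min h_i\le m+2M\quad\text{over any }2M^{m+1}\text{ consecutive steps}.\tag{4}$$
For $m=0$, this bound holds for every sequence of transitions.

### 5.3 Coding and errors

Store the configuration's placement as the top letter of an additional stack, numbered $0$. This letter is popped and rewritten at each step. Let $\mathcal A$ be the alphabet of all symbols and placements.

Since $|\mathcal A|=O(B)$, we can choose $\lambda=C_k'\sqrt B\ge8$ and points $b_a\in\mathbb C$, $a\in\mathcal A$, such that
$$|b_a|\le\tfrac14,\qquad |b_a-b_{a'}|\ge8/\lambda\quad(a\ne a').$$
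Put $g_a(\xi)=b_a+\xi/\lambda$. For a word $U=a_1\cdots a_j$, read from the top, put $g_U=g_{a_1}\circ\cdots\circ g_{a_j}$. Code an infinite stack by $\lim_j g_{a_1\cdots a_j}(0)$, a point of the unit disc. Configurations are then coded in $\mathbb C^{k+3}$.

A transition $\tau$ acts on codes by an affine map $G_\tau$. If $\tau$ pops $a_i$ from stack $i$ and pushes $U_i$, the $i$th component of $G_\tau$ is $g_{U_i}\circ g_{a_i}^{-1}$. The other components are the identity.

Let $D_\tau(s)$ be the compact set defined by $|g_{a_i}^{-1}(\xi_i)|\le s$ for the popped stacks and $|\xi_i|\le s$ for the others. The code of a configuration with transition $\tau$ lies in $D_\tau(1)$. Two distinct transitions with the same input pop different letters from some stack. For a fixed input, the sets $D_\tau(3)$ are therefore pairwise disjoint.

A *$\delta$-chain* is a sequence $(\tau_t,\xi^t)_{t\in\mathbb Z}$ such that
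$$\xi^t\in D_{\tau_t}(2),\qquad|\xi^{t+1}-G_{\tau_t}(\xi^t)|\le\delta.$$

**Theorem 5.3.** *Let $m\ge1$ and take a $\delta$-chain with*
$$\delta\le\lambda^{-2M}(\lambda M)^{-m}.$$
*Then $(\tau_t)$ is $2M^m$-admissible. Furthermore:*

*(a) If all inputs are $1$ and $(\tau_t)$ has period $N$, then $B^{km}$ divides $N$.*

*(b) If all inputs are $0$, then for each $j\le m$ all rounds of order $j$ have the same value.*

*Proof.* Consider $w$ consecutive steps during which each height oscillates by at most $H$. We claim that they form a run if
$$w\lambda^{H+1}\delta<4.\tag{5}$$
It suffices to show that a letter pushed during these steps agrees with the next letter popped from the same position. The letters first popped from the other positions then define a suitable initial configuration.

Consider the first failure. A letter $a$ is pushed onto stack $i$ at step $s$, and $a'\ne a$ is popped from that position at step $t$. For $s<r\le t$, let $U_r$ be the word lying above this position before step $r$. Its length is at most $H$. Put
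$$\eta_r=g_{U_r}^{-1}(\xi_i^r).$$

Without the error in step $s$, the point $\eta_{s+1}$ would be $g_a(z)$ for some $|z|\le2$. There is no failure before step $t$, so each intervening pop removes the letter that was pushed. Consequently the exact maps $G_{\tau_r}$ leave $\eta_r$ unchanged, and each error changes it by at most $\lambda^H\delta$. Since $U_t$ is empty,
$$|\xi_i^t-b_a|\le2/\lambda+w\lambda^H\delta<6/\lambda.$$
But $|\xi_i^t-b_{a'}|\le2/\lambda$. This contradicts the separation of $b_a$ and $b_{a'}$, and proves the claim.

Apply the claim successively for $j=0,\dots,m-1$, with $w=2M^{j+1}$ and $H=j+2M$. The height bound is (4), justified for $j\ge1$ by the preceding stage. The assumption on $\delta$ gives (5). This proves admissibility.

(a) The phases show that $M$ divides $N$, so the derived sequence has period $N/M$. Summing (3) over a period shows that its total input is $B^{-k}$ times the original total input. After $m$ derivations the total input is $N/B^{km}$, which must be an integer.

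(b) By (3), the inbox is zero at the start of each round, and $v^+=v-B^k\beta'$. Both values lie in $[0,B^k)$, so $\beta'=0$ and $v^+=v$. The derived sequence again has zero inputs, and we repeat the argument. $\square$

## 6 Proof of Theorem 4.2

We first realize the stack operations by analytic continuation. Choose distinct points $z_{i,a}$ on the unit circle, for $0\le i\le k+2$ and $a\in\mathcal A$. Let $\Gamma_{i,a}$ be the loop that leaves $0$ radially, encircles only $z_{i,a}$, once counterclockwise, and returns. Put $\kappa=(\log\lambda)/2\pi$.

**Lemma 6.1.** *There are complex numbers $\alpha_{i,a}$ such that, for the system*
$$\frac{d\xi_i}{dz}=R_i(z,\xi):=\sqrt{-1}\,\kappa\sum_{a\in\mathcal A}\frac{\xi_i-\alpha_{i,a}}{z-z_{i,a}},\tag{6}$$
*continuation along $\Gamma_{i,a}$ applies $g_a$ to $\xi_i$ and fixes the other coordinates.*

A proof is given in the Appendix. Every $G_\tau$ is thus the continuation map along a product of these loops and their inverses. This map depends only on the homotopy class of the loop.

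**Proposition 6.2.** *Fix an input bit $\beta$. There is a polynomial vector field $X$ on $\mathbb R^{2k+10}$, and a number $\delta_0>0$, with the following properties.*

*(a) Every process of $\dot x=X(x)+u$ on $\mathbb R$ with*
$$\delta:=\sup_t\int_t^{t+1}|u|\,ds\le\delta_0$$
*determines a $C\delta$-chain with all inputs equal to $\beta$. Its sequence of transitions is called the itinerary. If the process has period $T$, the itinerary has a period $N$ with $1\le N\le2T$.*

*(b) Every forward infinite run with input $\beta$ is the itinerary of a forward trajectory of $X$. All these trajectories lie in one compact set.*

*Proof.* **Step 1: a smooth model.** Number the transitions with input $\beta$ as $1,\dots,E$. Introduce a clock $\omega\in\mathbb C\setminus\{0\}$, with angle $\theta=(\arg\omega)/2\pi$, and a register $r\in\mathbb R$. Choose the following smooth functions:

- for each $\tau$, a $1$-periodic loop $\Gamma_\tau(\theta)$ that avoids the poles, has continuation map $G_\tau$, and equals $0$ outside $[1/8,3/8]$ modulo $1$;
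- a cutoff $\chi$, equal to $1$ on $[-1/3,1/3]$ and supported in $(-1/2,1/2)$;
- a real function $\nu(\xi)$, equal to $\tau$ on $D_\tau(3)$;
- a $1$-periodic $\psi\ge0$, supported in $[5/8,7/8]$ modulo $1$, with $(E+1)\exp(-\int_0^1\psi)\le1/8$.

Put $Z_0(\omega,r)=\sum_\tau\chi(r-\tau)\Gamma_\tau(\theta)$. The model is
$$\dot\omega=\bigl(2\pi\sqrt{-1}+1-|\omega|^2\bigr)\omega,\qquad \dot r=\psi(\theta)(\nu(\xi)-r),\qquad\dot\xi=R(Z_0,\xi)\frac{dZ_0}{dt}.$$
Write the first two equations as $(\dot\omega,\dot r)=Y_0(\omega,r,\xi)$.

A *nominal arc* is a solution of duration one starting at $\omega=-1$, $r\in[0,E+1]$ and $\xi\in D_\tau(1)$, for some $\tau$. Its angle runs from $-1/2$ to $1/2$. By the time $\theta=-1/8$, the register is within $1/8$ of $\tau$, and $\xi$ has not moved. Then $Z_0$ traces $\Gamma_\tau$, and $\xi$ is carried to $G_\tau(\xi)$.

Let $\mathcal N$ be the union of the nominal arcs, a compact set. Fix $\rho>0$, small compared with $1/\lambda$, so that on $\mathcal N_\rho$ the clock is nonzero and $Z_0$ avoids the poles.

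**Step 2: polynomial approximation.** Put $\Delta(z)=\prod_{i,a}(z-z_{i,a})$. Take $\epsilon>0$ sufficiently small in terms of all preceding choices. Choose a complex valued polynomial $Z$ in the real coordinates of $(\omega,r)$ that is $\epsilon$-close to $Z_0$ in $C^1$ on $\mathcal N_\rho$. Then choose a polynomial map $Y$ such that $|\Delta(Z)|^2Y$ is uniformly $\epsilon$-close to $Y_0$ there. Consider
$$(\dot\omega,\dot r)=|\Delta(Z)|^2Y,\qquad\dot\xi=|\Delta(Z)|^2R(Z,\xi)\,(DZ\cdot Y).\tag{7}$$

This is a polynomial system in $y=(\omega,r,\xi)\in\mathbb R^{2k+9}$, within $O(\epsilon)$ of the model on $\mathcal N_\rho$. If a control $u$ is added and the state remains in $\mathcal N_\rho$, then $z(t)=Z(\omega(t),r(t))$ satisfies
$$\dot\xi=R(z,\xi)\dot z+O(|u|).\tag{8}$$
The approximation error $\epsilon$ does not appear in (8).

**Step 3: confinement.** For any $\Lambda>1$ there is a polynomial $P$ such that
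$$-2\le P\le-1\ \text{ on }\mathcal N_{\rho/4},\qquad P\ge\Lambda\ \text{ outside }\mathcal N_{\rho/2}.$$
Indeed, suppose $\mathcal N_\rho\subset\{|y|\le R_0/2\}$, and take $P=-2+Q^2+(|y|/R_0)^{2j}$ with $4^j\ge\Lambda+2$. Here $Q$ is a polynomial that approximates within $1/2$, on $\{|y|\le2R_0\}$, a continuous function equal to $0$ on $\mathcal N_{\rho/4}$ and to $\sqrt{\Lambda+2}+1$ outside $\mathcal N_{\rho/2}$.

Define $X$ by adjoining to (7) the equation
$$\dot\zeta=\zeta^2+P(y).$$
Take $\delta_0\le\min(1,\rho/4)$ and a process as in (a). Suppose $y(t_0)\notin\mathcal N_\rho$. The field (7) is bounded on $\mathcal N_\rho$, so $y$ stays outside $\mathcal N_{\rho/2}$ for a further time $s_0\in(0,1]$, independent of $\Lambda$.

During this time $\tilde\zeta=\zeta-\int_{t_0}^tu_\zeta\,ds$, where $u_\zeta$ is the last component of $u$, satisfies
$$\dot{\tilde\zeta}\ge\tfrac12\tilde\zeta^2+\Lambda-1.$$
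It blows up within time $\pi\sqrt{2/(\Lambda-1)}$. Fix $\Lambda$ so that this is less than $s_0$. Then every process as in (a) has $y(t)\in\mathcal N_\rho$ for all $t$.

**Step 4: proof of (a).** Reduce $\delta_0$ as necessary. The lifted angle satisfies $\dot\theta=1+O(\epsilon+|u|)$. Let $t_j$ be the first time at which $\theta=j$. Then $t_{j+1}-t_j\in[1/2,2]$, and
$$\theta(t)=j+t-t_j+O(\epsilon+\delta)\quad\text{on }[t_j,t_{j+1}].$$

At time $t_j$ the state is within $\rho$ of a nominal point with angle near $0$. Hence there is a unique transition $\tau_j$ with
$$|r(t_j)-\tau_j|\le\tfrac18+\rho,\qquad\operatorname{dist}(\xi(t_j),D_{\tau_j}(1))\le\rho.$$
During the next half revolution $\dot r=O(\epsilon+|u|)$, so $r$ stays within $1/3$ of $\tau_j$. During the rest of the revolution $Z_0=0$.

Thus $z(t)$ is uniformly close to $\Gamma_{\tau_j}(t-t_j)$. When its endpoints are joined to $0$ by segments, it is homotopic to $\Gamma_{\tau_j}$. It has bounded length and stays away from the poles.

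Let $\xi^j$ be obtained by continuing the solution of (6) with value $\xi(t_j)$ at $z(t_j)$ along the segment to $0$. Since $\rho$ and $\epsilon$ are small, $\xi^j\in D_{\tau_j}(2)$. Variation of constants in (8) gives
$$|\xi^{j+1}-G_{\tau_j}(\xi^j)|\le C\delta.$$
For a $T$-periodic process, $\theta(t+T)=\theta(t)+N$ for a positive integer $N$. Then $t_{j+N}=t_j+T$, so the chain has period $N\le2T$.

**Step 5: proof of (b).** Take $u=0$. Start with $\omega=-1$, $r=0$, $\zeta=0$, and choose $\xi$ so that its continuation to $z=0$ is the code of the initial configuration.

We claim that, whenever $\theta\equiv1/2$ modulo $1$, we have $\bigl||\omega|-1\bigr|\le C\epsilon$ and $r\in[0,E+1]$, and the continuation of $\xi$ to $0$ is exactly the code of the current configuration.

If this holds at one such time, the state is within $O(\epsilon)$ of the start of a nominal arc. By continuous dependence it remains in $\mathcal N_{\rho/4}$ for the next revolution, and $r$ ends within $1/4$ of the current transition $\tau$. The bound on $|\omega|$ persists because
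$$\frac{d|\omega|}{dt}=|\omega|(1-|\omega|^2)+O(\epsilon).$$
By (8), the code is transformed exactly by $G_\tau$. This proves the claim by induction.

Finally, $P(y(t))\in[-2,-1]$ for all $t\ge0$, so $\zeta$ stays in $[-2,0]$. $\square$

We can now finish the proof of Thm. 4.2. Since $\lambda=C_k'\sqrt B$,
$$\gamma_B:=\frac{2\log(\lambda M)}{k\log B}\longrightarrow\frac1k\qquad(B\to\infty).\tag{9}$$
Choose $B$ with $\gamma_B<\gamma$, and apply Prop. 6.2 with $\beta=1$. Part (b) supplies a bounded forward trajectory, and its $\omega$-limit set contains trajectories bounded on $\mathbb R$.

Take a process with period $T\ge1$ and cost $J$. Then $\delta\le\sqrt J$. Let $m$ be the least integer with $B^{km}>2T$. If
$$\sqrt J\le\delta_0\quad\text{and}\quad C\sqrt J\le\lambda^{-2M}(\lambda M)^{-m},$$
Prop. 6.2(a) and Thm. 5.3(a) would give a positive multiple of $B^{km}$ not exceeding $2T$. This is impossible. Since $B^{km}\le2B^kT$, it follows that
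$$J\ge c(\lambda M)^{-2m}=c(B^{km})^{-\gamma_B}\ge cT^{-\gamma}.$$
If $n>2k+10$, adjoin equations $\dot x_i=-x_i$. The lower bound is preserved by projection. $\square$

## 7 Non-Unique Optimal Regimes

Consider (2) with $W=0$ and $X$ of class $C^1$. Let $\Omega$ be the set of forward recurrent points of $X$ whose trajectories are defined and bounded on $\mathbb R$. Each such trajectory is an optimal long-run regime.

Let $J(x,y)$ be the infimum of $\int|u|^2dt$ over processes of any duration from $x$ to $y$. The *switching cost*
$$\mathsf d(x,y)=J(x,y)+J(y,x)$$
is a pseudometric on $\Omega$. We identify points at distance zero.

Locally on $\Omega$ we have $\mathsf d(x,y)\le C|x-y|^2$. Indeed, one can steer from $x$ onto the trajectory of $y$ in a fixed time at this cost. By recurrence, one can then reach $y$ at arbitrarily small further cost.

It follows that every Lipschitz arc in $\Omega$ collapses to a point. In particular, so does a connected smooth family of optimal cycles. It also follows that $\dim_H(\Omega,\mathsf d)\le n/2$. The next theorem shows that polynomial data come within a constant of this bound.

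**Theorem 7.1.** *Let $k\ge1$ be an integer, $n\ge2k+10$ and $0<s<k$. There is a polynomial vector field on $\mathbb R^n$ for which*
$$\dim_H(\Omega,\mathsf d)\ge s.$$
*There is also a $C^\infty$ Tonelli Lagrangian on $\mathbb T^n$ whose Mather quotient has Hausdorff dimension at least $s$.*

*Proof.* As before, it suffices to take $n=2k+10$. Choose $B$ with $1/\gamma_B>s$, and apply Prop. 6.2 with $\beta=0$.

The trajectory of $x\in\Omega$ determines a $0$-chain. By Thm. 5.3(b), all its rounds of order $j$ have a common value $v^j(x)$. This value can be read from any $2M^j$ consecutive terms of the itinerary. We obtain a map
$$\mathbf v:\Omega\to\{0,\dots,B^k-1\}^{\mathbb N}.$$

This map is onto. Given a sequence $(v^j)$, take a configuration in which all placements are the inclusion map, and all phases, inboxes and carries are zero. For $i\le k$, let the $j$th symbol of stack $i$ carry the $i$th digit of $v^j$. By Lemma 5.1, its run with zero input has value $v^j$ in every round of order $j$.

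Prop. 6.2(b) realizes this run by a bounded forward trajectory. Its $\omega$-limit set contains a compact minimal set, and hence a point $x\in\Omega$. The clock crosses integer angles transversally, and the transition read there is locally constant. Every finite part of the itinerary of $x$ therefore occurs in the run, and $\mathbf v(x)=(v^j)$.

Next take a process of cost $J$ from $x\in\Omega$ to $y\in\Omega$, and extend it to $\mathbb R$ with zero control. If $J\le c(\lambda M)^{-2m}$, Prop. 6.2(a) and Thm. 5.3(b) apply. Its itinerary agrees with that of $x$ in the remote past and with that of $y$ in the remote future. Hence $v^j(x)=v^j(y)$ for $j\le m$.

Give the sequence space the metric $(\lambda M)^{-2m}$, where $m$ is the first index of disagreement. We have shown that $\mathbf v$ is Lipschitz for $\mathsf d$. The sequence space has Hausdorff dimension $1/\gamma_B$, which proves the first assertion.

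For the second, use the Lagrangian of Comment (iii) in Section 4, with the ball $\{|x|\le R\}$ containing the compact set of Prop. 6.2(b). Its critical value is zero. The recurrent points constructed above lie on trajectories of zero action, so they belong to the projected Aubry set. Processes of small cost between them stay in the region where $X$ is unchanged. Mather's pseudometric on these points is therefore at least $\min(c,\mathsf d)$, and the same dimension estimate applies. $\square$

Thus, for $n\ge14$, smoothness does not force the Mather quotient to have zero one-dimensional Hausdorff measure. The theorem makes no claim about the separate question of its total disconnectedness.

## 8 Example

We conclude with the $C^2$ example that proves Thm. 4.1.

Let $p$ be a large even integer and put $N=p^{n-1}$. Since $n-1\ge2$, the grid graph $\{1,\dots,p\}^{n-1}$ has a Hamiltonian cycle. Scale the grid to mesh $h=1/(2p\sqrt{n-1})$, so that it lies in the ball of radius $1/2$.

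Let $\sigma:\mathbb R/N\mathbb Z\to\mathbb R^{n-1}$ traverse the cycle smoothly, one edge per unit time, with the same speed profile on every edge. Points at the same fraction of two distinct edges of the cycle are at least $h/2$ apart. With $\rho=h/16$, this gives
$$|\sigma(\theta+l)-\sigma(\theta)|\ge8\rho\qquad(l\in\mathbb Z\setminus N\mathbb Z).$$

Define
$$y_j(\theta)=\sum_{0\le i<j}\rho^i\sigma(\theta/N^i),\qquad0\le j\le\infty.$$
For finite $j$, the curve $y_j$ has period $N^j$, and $|y_\infty-y_j|\le\rho^j$. Moreover,
$$|y_j(\theta+l)-y_j(\theta)|\ge6\rho^j\qquad(l\in\mathbb Z\setminus N^j\mathbb Z).\tag{10}$$
To see this, let $N^i$ be the largest power of $N$ dividing $l$. The terms before index $i$ agree. The terms of index $i$ differ by at least $8\rho^{i+1}$, and the later terms differ in total by at most $2\rho^{i+1}$.

Take a smooth cutoff $\chi$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Set
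$$Y(\theta,y)=\sum_{j\ge1}\ \sum_{l\bmod N^j}\chi\!\left(\frac{y-y_j(\theta+l)}{\rho^j}\right)(y_j-y_{j-1})'(\theta+l).$$
By (10), the terms with a given $j$ have disjoint supports. Their sum has $C^2$ norm
$$O\bigl((\rho/N)^j\rho^{-2j}\bigr)=O\bigl((N\rho)^{-j}\bigr).$$
For large $p$ we have $N\rho>1$, so $Y$ is of class $C^2$. It is $1$-periodic in $\theta$, and $Y(\theta,y_\infty(\theta))=y_\infty'(\theta)$.

Embed $(\mathbb R/\mathbb Z)\times\{|y|<3\}$ smoothly in $\mathbb R^n$. Let $X$ be a compactly supported $C^2$ field equal to $(1,Y)$ on $\{|y|\le2\}$. The closure $K$ of the trajectory $(\theta,y_\infty(\theta))$ is compact and invariant.

Take a regularized distance $D$ from $K$ [19, Chapter VI]. It is comparable to $\operatorname{dist}(\cdot,K)$, is smooth off $K$, and satisfies $|\partial^\alpha D|\le C_\alpha\operatorname{dist}(\cdot,K)^{1-|\alpha|}$. For $\epsilon>0$, the function $W=D^{2+\epsilon}$ is of class $C^2$ and vanishes on $K$.

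Consider a process for (2) with period $T\ge1$ and small cost $J$. Each unit time interval contains a time at which $\operatorname{dist}(x,K)\le CJ^{1/(2+\epsilon)}$. Since $K$ is invariant and $X$ is Lipschitz, Gronwall's inequality gives
$$\sup_t\operatorname{dist}(x(t),K)\le CJ^{1/(2+\epsilon)}.$$
The process winds around the solid torus $T+O(\sqrt{TJ})$ times. For small $J$, this is a positive integer not exceeding $2T$.

If $J\le c\rho^{j(2+\epsilon)}$, then at each time $y$ lies within $2\rho^j$ of $y_j(\theta+l)$ for some integer $l$. Lift $\theta$ to $\mathbb R$. By (10) and continuity, $l$ is constant modulo $N^j$. The winding number is therefore divisible by $N^j$.

Choosing the least $j$ with $N^j>2T$, we conclude that
$$J\ge c\rho^{j(2+\epsilon)}\ge cT^{-(2+\epsilon)\log(1/\rho)/\log N}.$$
As $p\to\infty$, the ratio $\log(1/\rho)/\log N$ tends to $1/(n-1)$. Taking $p$ large and $\epsilon$ small proves Thm. 4.1. $\square$

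## Appendix

**Proof of Lemma 6.1.** The equations (6) are decoupled. For $j\ne i$, the loop $\Gamma_{i,a}$ is contractible in the complement of the poles of the $j$th equation. It therefore fixes $\xi_j$.

Its action on $\xi_i$ is affine, with linear part $e^{-2\pi\kappa}=1/\lambda$. Denote its translation part by $\tilde b_a$. For fixed $i$, the map $(\alpha_{i,a})_a\mapsto(\tilde b_a)_a$ is a linear map of $\mathbb C^{\mathcal A}$ into itself. It suffices to prove that this map is injective.

Suppose all $\tilde b_a$ vanish. The loops $\Gamma_{i,a}$ generate the fundamental group of the complement of the poles of the $i$th equation. Hence the solution with $\xi_i(0)=0$ is single valued.

At $z_{i,a}$ the equation has a regular singular point with the non-real exponent $\sqrt{-1}\,\kappa$. It has a holomorphic solution there, with value $\alpha_{i,a}$ at the pole. Every other solution differs from this one by a multivalued homogeneous solution. Thus $\xi_i$ is holomorphic at $z_{i,a}$, and $\xi_i(z_{i,a})=\alpha_{i,a}$.

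The same argument applies at infinity, where the exponent is $-\sqrt{-1}\,\kappa|\mathcal A|$. So $\xi_i$ is holomorphic on the Riemann sphere, and is therefore identically zero. Hence all $\alpha_{i,a}$ vanish. $\square$
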